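# Budgeted Bandits with Delays and a Binding Deadline: A Sharp Threshold for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Budget-Constrained and Deadline-Driven Multi-Armed Bandit with Delay (BD-MAB), each pull has a random cost, and its reward counts only if it arrives by round $T$. Sawwan and Wu state an $O(\log B)$ regret bound when the budget $B$ runs out long before $T$. We remove this assumption. When both constraints bind, two arms share the budget and the order of their pulls matters. Under power-law delays of index $\alpha<1$, mixing them at a constant rate loses order $T^{1-\alpha}$. We give an algorithm, BD-PACE, that needs no knowledge of the instance. Its regret against the optimal dynamic policy is $O(\log B)$ for $\alpha\ge1/2$. For $\alpha<1/2$ it is at most $(C_2+o(1))T^{1/2-\alpha}\sqrt{\log T}$, with $C_2$ explicit. No algorithm improves on this rate or this constant outside a null set of instances.**

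***Index Terms*—Bandits with knapsacks, deadline, delayed feedback, heavy tails, regret lower bound.**

## I. Introduction

Many decisions are paid for at once and rewarded later. An advertiser, for example, buys impressions from a fixed budget and is credited only for sales that close before the campaign ends. Sawwan and Wu [1] introduced the BD-MAB to model this. Their main result, Theorem 2 of [1], states logarithmic regret when the deadline lies far beyond the depletion of the budget.

With a distant deadline, a single arm is nearly optimal. With a closer one, the player may have to combine a cheap arm with an expensive one. The arm whose rewards return more slowly should then go first. However, costs are random, and spending can be corrected only by changing the mix, so some slow pulls must be held in reserve. A learner needs a larger reserve than an informed player, because it is still estimating the cost of the fast arm. We compute the price of this extra reserve exactly.

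The contributions are the following.

- We extend logarithmic regret to every non-degenerate limit of $B/T$. If one arm suffices, the delay laws are arbitrary. If two are needed, we cover light tails and unequal power tails of index $\alpha\ge1/2$ (Theorem 2).
- For $\alpha<1/2$ we determine the optimal regret, including its leading constant (Theorems 2 and 3). It is polynomial on fixed instances, so the threshold $1/2$ is sharp.
- We show that deterministic costs restore logarithmic regret for every $\alpha$ (Corollary 1), and that an upper bound on the delay tails cannot replace their regularity (Proposition 1).

## II. Related Work

With a budget but no deadline or delay, logarithmic regret was obtained by Ding *et al.* [2] and Cayci *et al.* [3]. Watanabe *et al.* [4] found the optimal constant for Bernoulli arms. Adding a horizon gives bandits with knapsacks [5], where logarithmic bounds are known under non-degeneracy conditions [6–8]. The $\sqrt T$ lower bounds of [8] use instances that vary with $T$, whereas ours are fixed. In these works the worth of a pull does not depend on when it is made.

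Vernade *et al.* [9] study delayed conversions with one known delay law. Manegueu *et al.* [10] allow unknown, arm-dependent heavy tails and still obtain logarithmic regret on each fixed instance. Lancewicki *et al.* [11] allow unrestricted delays. None of these models has a budget. Budgets and delays appear together in [1] and [12]. We know of no earlier bound below order $T^{1-\alpha}$ for the two-arm regime studied here.

Several tools below are borrowed. Guessing from a pilot sample and then verifying is a standard design; see [13]. Steering the leftover budget with two arms appears in [6]. Square-root reserves, inflated for an estimated mean, come from inventory theory [14]. The lower bound combines change of measure [15] with the classical principle that superefficiency is confined to null sets [16].

## III. Background and Problem Formulation

### A. Environment and Constraints

We use the model of [1]. A pull of arm $i\in\{1,\dots,K\}$ independently draws a reward in $[0,1]$ with mean $\mu_i$, a cost in $\{1/w,2/w,\dots,1\}$ with mean $c_i$, and a delay $d_i\in\{0,1,\dots\}\cup\{\infty\}$. The cost is seen immediately. The reward arrives after the delay, labeled with its arm but not with its round. The player knows only $K$, $B$ and $T$.

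We index time by the number $s$ of rounds left, including the current one. A pull of arm $i$ is then worth $v_i-\tau_i(s)$, where
$$v_i=\mu_iP(d_i<\infty),\qquad \tau_i(s)=\mu_iP(s\le d_i<\infty).$$

The instance is fixed, $B\to\infty$, and $B/T\to\rho\in[0,\infty)$. We write $L=\log B$. Constants $C$ may depend on the instance and change from line to line.

We assume the usual non-degeneracy. There is a line $\ell(c)=\eta+\lambda c$ whose gaps $g_i=\ell(c_i)-v_i$ vanish on a set $A$ of *active* arms and are positive elsewhere, and one of three cases holds.

- *Budget-limited:* $A=\{*\}$, $\eta=0<\lambda$, and $\rho<c_*$. The setting of [1] is $\rho=0$.
- *Deadline-limited:* $A=\{*\}$, $\lambda=0<\eta$, and $\rho>c_*$.
- *Mixed:* $|A|=2$, $\eta,\lambda>0$, and $\rho$ lies strictly between the two active costs.

For $\rho>0$, each case identifies the unique solution of $\max\{\sum x_iv_i:x\ge0,\ \sum x_i\le1,\ \sum x_ic_i\le\rho\}$. Hence the case and $A$ are unique. Both are unchanged by small perturbations of $\rho$ and of the points $(c_i,v_i)$.

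Only the mixed case needs a condition on delays. We call its active arms $S$ (slow) and $F$ (fast), and assume one of the following.

- **(H)** For some $\alpha\in(0,1)$ and $a_S>a_F\ge0$, both active arms satisfy $\mu_iP(d_i=s)=(a_i+o(1))s^{-1-\alpha}$.
- **(L)** Both active arms satisfy $\tau_i(s)=O(1/s)$. The labels are then arbitrary.

Together these cover any two discretized Pareto tails with different indices. Under (L), put $H=\sum_{s\le T}(\tau_S(s)+\tau_F(s))$. This is $O(L)$, and it is bounded if the finite delays have finite mean.

### B. Phases of the Problem

In the first phase, one arm is pulled in each round. The phase ends at the deadline or at the first pull that overdraws the budget, which earns nothing. In the second phase, pending rewards arrive until round $T$. Rewards arriving in the third phase, after $T$, are lost. Unlike [1], we allow the second phase to be short or empty.

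### C. Expected Regret and Metrics

Let $\mathrm{Rew}(\pi)$ be the expected reward that policy $\pi$ receives by the deadline. Let $\pi^*$ maximize it with knowledge of the instance. Then
$$\mathrm{Regret}=\mathrm{Rew}(\pi^*)-\mathrm{Rew}(\pi).$$

**TABLE I: Notation for the Mixed Case**

| Symbol | Meaning |
|---|---|
| $D$, $\omega$ | Absolute value and sign of $c_S-c_F$ |
| $\sigma$ | Standard deviation of the cost of $F$ |
| $z$ | Planned number of pulls of $F$, equal to $(c_ST-B)/(c_S-c_F)$ |
| $\theta$ | Limit of $z/T$, which lies in $(0,1)$ |
| $\delta(s)$ | $\mu_SP(d_S=s)-\mu_FP(d_F=s)$ |
| $a$ | $a_S-a_F$, so that $\delta(s)\sim as^{-1-\alpha}$ under (H) |

Our bounds involve the constant
$$C_1=\sum_{i\notin A}\frac{1+\lambda^2}{2g_i}\tag{1}$$
and, for $\alpha<1/2$,
$$C_2=\frac{a\sigma\sqrt{2\alpha}\,\theta^{1/2-\alpha}}{D}\int_0^1x^{-1/2-\alpha}\Big(\frac1{\sqrt{1-x}}-1\Big)dx.\tag{2}$$

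## IV. The Solution of the Problem

Let $N_i$ count the pulls of arm $i$. Let $\hat c_i$ be their average cost, and let $\hat v_i$ be the reward received so far from arm $i$, divided by $N_i$. Neither estimate requires matching rewards to pulls.

**Algorithm 1: Identify**

1. Pull every arm $\lceil\sqrt L\rceil$ times. Guess the case and the active set from the points $(\hat c_i,\hat v_i)$ at ratio $B/T$.
2. Bring each guessed active arm to $\lceil L^2\rceil$ pulls. Draw the line $\hat\ell(c)=\hat\eta+\hat\lambda c$ of the guessed case through their new points. Check that case's conditions on $\hat\eta$, $\hat\lambda$ and $B/T$.
3. Pull each other arm until
$$\hat\ell(\hat c_i)-\hat v_i>\sqrt{(1+\hat\lambda^2)(L+\sqrt L)/(2N_i)}.\tag{3}$$
4. Return the guess.

If Step 1 finds no case, the check in Step 2 fails, or an arm reaches $\lceil L^2\rceil$ pulls in Step 3, the procedure falls back. It brings all arms to $\lceil L^2\rceil$ pulls and returns the empirical case and active set, chosen arbitrarily if degenerate.

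**Algorithm 2: BD-PACE**

- *Stage 1 (identification).* Run Algorithm 1. If it returns one arm, pull that arm until play ends.
- *Stage 2 (ordering).* Let $m_0=\lceil\exp(L^{2/3})\rceil$. Play three blocks of $m_0$ rounds: one returned arm, then the other, then the first again. Let $Y_i$ be the reward from arm $i$ that arrives during the block following its first block. Label the arm with the larger $Y_i$ as $S$ and the other as $F$. Set
$$\hat\alpha=\max\{0,\ 1-\log(1+Y_S)/\log m_0\}.$$
Compute $\hat D$ and $\hat\omega$ from the average costs, and $\hat\sigma$ from the first $m_0$ costs of $F$.
- *Stage 3 (pacing).* Suppose that budget $b$ and $s$ rounds remain, and that $F$ has been pulled $m$ times with average cost $\hat c_F$. Define
$$R(s,m)=\hat\sigma\sqrt{2\beta\Big(s+\frac{s^2}m\Big)},\qquad \beta=\begin{cases}\hat\alpha\log s+\sqrt{\log s},&m\ge T/L,\\ 4L,&m<T/L.\end{cases}\tag{4}$$
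Pull $S$ if $\hat\omega(b-\hat c_Fs)>\min\{R(s,m),\hat Ds/2\}$. Otherwise pull $F$.

In the reserve (4), the term $s$ covers future cost noise and $s^2/m$ covers estimation error. The analysis also uses *informed pacing*, which runs Stage 3 from the first round with the true parameters and $m=\infty$ in (4).

## V. Regret Analysis

Theorem 1 expresses the reward of any policy, including the optimal one, through its misplaced pulls and leftover budget. Lemmas 1–3 bound these quantities for BD-PACE. Lemma 4 shows that the optimal policy also needs a reserve. Theorem 2 and its corollary give the regret bounds, and the lower bounds follow them.

In the mixed case, we let play continue without reward after depletion until round $T$. Let $b_s$ be the budget, possibly negative, with $s$ rounds left. Let $i_s$ be the arm pulled then, $m_s$ the number of earlier pulls of $F$, and $N_o$ the total number of inactive pulls. Define
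$$y_s=\omega(b_s-c_Fs),\qquad e_s=\frac{\mathbb Ey_s}{D}-(s-z)^+,\qquad Q=\mathbb E(|b_0|+N_o).$$
On average, a pull of $S$ lowers $y$ by $D$ and a pull of $F$ leaves it unchanged. Since $y_T=D(T-z)$,
$$y_s=D(s-z+m_s)+O(N_o)+M_s,\tag{5}$$
where $M_s$ is, up to sign, the sum of the centered costs so far. Looking forward instead gives $y_s\ge-\mathbb E[\,|b_0|+N_o\mid\text{history}]$. Hence
$$\mathbb Ey_s^-\le Q.\tag{6}$$
Up to $O(Q)$, the number $e_s$ counts the fast pulls already made if $s>z$, and the slow pulls still to come if $s\le z$. By (5) and (6), $e_s\ge-CQ$.

**Theorem 1.** *In the mixed case under (H), there are a number $\Lambda$ independent of the policy and a constant $s_0$ such that $\mathrm{Loss}(\pi)=\Lambda-\mathrm{Rew}(\pi)$ satisfies*
$$\mathrm{Loss}(\pi)\ge\sum_{s=s_0}^{T-1}\delta(s)e_s^++Q/C-C\tag{7}$$
*when $\pi$ is continued by $F$ after depletion, and*
$$\mathrm{Loss}(\pi)\le\sum_{s=s_0}^{T-1}\delta(s)e_s+C\,\mathbb E|b_0|+\mathbb E\sum_sg_{i_s}(s)+C\tag{8}$$
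*for any continuation. Here $\delta(s)>0$ for $s\ge s_0$, and the $g_i(s)$ are bounded, tend to $g_i$, and vanish for active arms. Under (L), the same bounds hold with the $\delta$-sums removed and an additive error $O(H)$.*

*Proof.* Put $h=\tau_S-\tau_F$, so that $\delta(s)=h(s)-h(s+1)$. Define
$$p_i=\frac{c_i-c_F}{c_S-c_F},\qquad g_i(s)=g_i+\tau_i(s)-\tau_F(s)-p_ih(s).$$
A pull of $i$ is worth $\eta+\lambda c_i-\tau_F(s)-p_ih(s)-g_i(s)$. Replacing $h(s)$ by $h(\max\{s,s_0\})$ in the term $p_ih(s)$ changes the total by $O(1)$.

Use $\mathbb Ep_{i_s}=\mathbb E(y_s-y_{s-1})/D$ and sum by parts. With
$$\Lambda=\eta T+\lambda B-\sum_{s\le T}\tau_F(s)-h(T)(T-z)-\sum_{s=s_0}^{T-1}\delta(s)(s-z)^+,$$
and with $U$ the total worth of the unpaid pulls, we obtain
$$\mathrm{Loss}=\sum_{s=s_0}^{T-1}\delta(s)e_s+\mathbb E\sum_sg_{i_s}(s)+\lambda\mathbb Eb_0+\mathbb EU-\frac{h(s_0)}D\mathbb Ey_0+O(1).\tag{9}$$
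Since $U\le wb_0^-+1$, this gives (8).

For (7), let $k$ be the number of pulls after the overdraft, all of them pulls of $F$. Because $\tau_F(s)\to0$, we have $U\ge(\eta/2+\lambda c_F)k-C$. Also $\mathbb Eb_0^-\le1+c_F\mathbb Ek$. Therefore
$$\lambda\mathbb Eb_0+\mathbb EU\ge\lambda\mathbb Eb_0^++(\eta/2)\mathbb Eb_0^--C.$$
Moreover, $\sum_sg_{i_s}(s)\ge N_o/C-C$. The term in $\mathbb Ey_0$ and the replacement of $e_s$ by $e_s^+$ together cost at most $Ch(s_0)Q$. This is absorbed by taking $s_0$ large.

Under (L), repeat the argument with $h=0$. The terms $g_i(s)$ of the active arms then total $O(H)$. ∎

**Lemma 1.** *Stage 1 lasts $O(L^2)$ rounds and is correct with probability $1-o(1/B)$. It pulls each inactive arm at most $(1+o(1))(1+\lambda^2)L/(2g_i^2)$ times in expectation. With probability $1-o(1/B)$, Stage 2 returns the correct labels and $\hat\alpha=\alpha+O(L^{-2/3})$ under (H), and returns $\hat\alpha\ge3/4$ under (L).*

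*Proof.* Fix a small $\varepsilon>0$. Choose $d_0$ so that $v_i^0=\mu_iP(d_i\le d_0)\ge v_i-\varepsilon/2$ for all $i$. Let $(r_k,d_k)$ be the successive rewards and delays of arm $i$. At most $d_0$ of its pulls are younger than $d_0$ rounds. So whenever $N_i=N$,
$$\frac1N\sum_{k\le N}r_k\mathbb I\{d_k\le d_0\}-\frac{d_0}N\le\hat v_i\le\frac1N\sum_{k\le N}r_k\mathbb I\{d_k<\infty\}.\tag{10}$$
By Hoeffding's inequality, all estimates based on at least $k$ pulls are $\varepsilon$-accurate, except with probability $Ce^{-k/C}$.

Take $k=\sqrt L$. On the accurate event the guess is right, and (3) holds once
$$N_i>\frac{(1+\lambda^2)(L+\sqrt L)}{2(g_i-O(\varepsilon))^2}.$$
The complementary event adds $O(L^2e^{-\sqrt L/C})=o(1)$ expected pulls. Letting $\varepsilon\to0$ gives the stated count.

For correctness, let $\bar X$ be an average of $N$ independent $[0,1]$ variables. Integrating Hoeffding's bound gives $\mathbb E\exp(2N(\bar X-\mathbb E\bar X)^2)\le1+4N$. Costs are independent of rewards and delays. So (10), Markov's inequality and a union bound show that
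$$(\hat c_i-c_i)^2+\big((v_i^0-\hat v_i)^+\big)^2\le(L+\sqrt L)/(2N_i)$$
throughout Stage 1, except with probability $O(L^6e^{-L-\sqrt L})$.

On this event, (3) and Cauchy–Schwarz place $(c_i,v_i^0)$ strictly below $\hat\ell$. The estimates based on $L^2$ pulls are $\varepsilon$-accurate with probability $1-o(1/B)$. An accepted guess is therefore correct for an $\varepsilon$-perturbation of the instance, and hence for the instance itself. The same holds for the fallback.

In Stage 2, apart from $O(L^2)$ due to earlier pulls, $Y_i$ is a sum of independent $[0,1]$ variables with mean $\sum_{k\le m_0}(\tau_i(k)-\tau_i(k+m_0))$. Under (H), this mean is
$$(a_i+o(1))\frac{2-2^{1-\alpha}}{\alpha(1-\alpha)}\,m_0^{1-\alpha}.$$
By Bernstein's inequality, an error of $\varepsilon m_0^{1-\alpha}$ has probability at most $2\exp(-m_0^{1-\alpha}/C)=o(1/B)$. This gives the labels and the estimate of $\alpha$. Under (L) the mean is $O(L)$, so $Y_i=O(L^2)$ with the required probability. ∎

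In the mixed case, let $X_1,X_2,\dots$ be the centered costs of $F$ in pull order, extended by independent copies. Let $\mathcal G$ be the event that all of the following hold:

- the high-probability conclusions of Lemma 1;
- $\hat\omega=\omega$, $|\hat D-D|\le D/10$, and $\hat\sigma=\sigma(1+O(L^{-2}))$;
- the centered costs of any $r$ consecutive rounds, and any $r$ consecutive terms among $X_1,\dots,X_{3T}$, sum to at most $2\sqrt{rL}$ in absolute value.

By the Azuma–Hoeffding inequality, $P(\mathcal G^c)=o(1/T)$. Every quantity averaged in Lemmas 2 and 3 is $O(T)$, so $\mathcal G^c$ contributes $o(1)$. On $\mathcal G$,
$$y_s=D(s-z+m_s)+O(\sqrt{TL}),\qquad|\hat c_F-c_F|\le2\sqrt{L/m_s}.\tag{11}$$
Both pacing policies are continued by their own rule after depletion.

**Lemma 2.** *Under (H), BD-PACE and informed pacing satisfy $\mathbb E|b_0|=O(1)+o(T^{1/2-\alpha})$. Under (L), BD-PACE satisfies $\mathbb E|b_0|=O(1)$.*

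*Proof.* Work on $\mathcal G$. Under (L), read $\alpha=3/4$ below; the argument applies to either labeling. Let $W_s^i$ be the sum of the centered costs that arm $i$ would incur in the last $s$ rounds.

Stage 3 begins with $S$. By (11), any pull of $S$ in that stage requires $s+m_s\ge z-o(T)$. Hence the stage pulls both arms.

*Suppose the final pull is $S$.* Then $y_0\ge-1$. At the last pull of $F$, say with $s$ rounds left, the rule gives $y_s\le0.6Ds$. So $y_0\le|W_s^S|-0.4Ds+C$. By Hoeffding's inequality, $\mathbb E\sup_s(|W_s^S|-0.4Ds)^+=O(1)$.

*Suppose the final pull is $F$.* Then $y_0\le2$. Let the last pull of $S$ occur with $s$ rounds left, and put $m=m_s$. The rule gives
$$-y_0\le|Z(m,s)|-\min\{R(s,m),\hat Ds/2\}+C,$$
where
$$Z(m,s)=\frac sm\sum_{k\le m}X_k-\sum_{m<k\le m+s}X_k.$$
If $\sigma=0$, then $Z=0$ and we are done. Otherwise consider three ranges.

*Range 1: $s\le T/L^3$.* Here $m\ge T/C$, so $|Z|\le|W_s^F|+C\sqrt s/L+C$. Bounded values of $s$ contribute $O(1)$. For larger $s$ the cap $\hat Ds/2$ is inactive, and
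$$R(s,m)-C\sqrt s/L\ge x_s:=\sigma\sqrt{2s\big(\alpha\log s+\tfrac12\sqrt{\log s}\big)}.$$
Split the range into blocks $[k,k']$ with $k'=k(1+1/\log k)$, rounded. Apply Doob's inequality to $\exp(\pm\xi W_s^F)$ with $\xi=x_k/(\sigma^2k')$, and integrate the tail. This gives
$$\mathbb E\max_{s\le k'}(|W_s^F|-x_k)^+\le C\sqrt k\,e^{-x_k^2/(2\sigma^2k')}\le Ck^{1/2-\alpha}e^{-\sqrt{\log k}/2}.$$
There are $O(\log k)$ blocks in $[k,2k]$. The total is therefore $O(1)$ for $\alpha\ge1/2$ and $o(T^{1/2-\alpha})$ otherwise. Informed pacing has no estimation error, so for it this argument covers all $s\le T$.

In the other two ranges the cap is inactive and $\min\{m,s\}\ge m_0$. For fixed $(m,s)$, the variance of $Z$ is $\sigma^2V$ with $V=s+s^2/m$, and its summands are bounded by $\max\{1,s/m\}$. Bernstein's inequality gives
$$P\big(|Z(m,s)|\ge\sigma\sqrt{2\beta V}\big)\le Ce^{-\beta}\qquad(0\le\beta\le4L).\tag{12}$$

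*Range 2: $s>T/L^3$ and $m\ge T/L$.* Round $m$ and $s$ up to a grid of mesh $\lceil T/L^{12}\rceil$. On $\mathcal G$, this changes $Z$ by $O(\sqrt T/L^4)$. It changes $R$, which is at least $\sqrt T/(CL)$, by a factor $1+O(L^{-2})$.

Thus $|Z|\ge R$ forces the event in (12), with $\beta=\alpha L+\frac23\sqrt L$, at one of $O(L^{24})$ grid points. Since $|Z|=O(L\sqrt T)$ on $\mathcal G$, this range contributes $o(T^{1/2-\alpha})$.

*Range 3: $m<T/L$.* Here $\beta=4L$. By (12) and a union bound over $(m,s)$, the event $|Z|\ge R$ has probability $O(T^{-2})$. It contributes $o(1)$. ∎

**Lemma 3.** *Under (H), both pacing policies satisfy the following.*

*(a) For all $s\ge1$, $e_s\le C\sqrt{sLT/(1+|s-z|)}+C\,\mathbb E|b_0|$.*

*(b) For $e^{\sqrt L}\le s\le T/L^3$, $De_s\le\sigma\sqrt{2\alpha s\log s}+C\sqrt s$.*

*(c) If $s/z\to x\in(0,1)$, then $\limsup De_s/\sqrt{zL}$ is at most $\sigma\sqrt{2\alpha x/(1-x)}$ for BD-PACE and at most $\sigma\sqrt{2\alpha x}$ for informed pacing. If $x>1$, it is at most $0$.*

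*Proof.* Work on $\mathcal G$. Until Stage 3 first pulls $F$, we have $m_s=T^{o(1)}$. After that, we claim that for $s\ge L$,
$$y_s\le R(s,m)+s|\bar X_m|+CL,\qquad m=m_s-1,\tag{13}$$
where $\bar X_m$ is the average of $X_1,\dots,X_m$.

To see this, let the latest pull of $F$ have occurred with $s+r$ rounds left. The rule at that pull and the subsequent pulls of $S$ give
$$y_s\le R(s+r,m)+(s+r)|\bar X_m|-D(r-1)+2\sqrt{rL}.$$
Now $\partial_sR=O(\sqrt{L/s}+\sqrt{L/m})$ and $|\bar X_m|=o(1)$. The terms depending on $r$ therefore total at most $C\sqrt{rL}-Dr/2+C\le CL$, which proves (13).

In particular, (13) implies $y_s\le CT\sqrt{L/m_s}$. For informed pacing, (13) holds with $R(s,\infty)$ and without the term $s|\bar X_m|$.

*Case $s\le z/2$.* If $y_s>0$, then (11) gives $m_s\ge z/3$. So (13) yields (b), and also $y_s\le C\sqrt{sL}$ for $s\ge L$. For $s<L$, use $y_s\le|b_0|+s$. This proves (a) in this case.

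*Case $z/2<s<z$.* Either $y_s\le C\sqrt{TL}$, or (11) gives $m_s\ge z-s+\sqrt T$ and (13) applies. Both alternatives give (a).

*Case $s\ge z$.* By (5), $e_s=\mathbb Em_s+O(L^2)$. If Stage 3 has pulled $F$, then (11) and (13) give $s-z+m_s\le CT\sqrt{L/m_s}$. Hence
$$m_s\le T^{o(1)}+C\min\Big\{T\sqrt{\frac L{1+s-z}},\ \frac{T^2L}{(1+s-z)^2}\Big\}.$$
This proves (a), and also (c) for $x>1$.

Finally, let $x<1$. If $y_s>0$, then (11) gives $m\ge(1-o(1))(z-s)$. So
$$R(s,m)\le(1+o(1))\,\sigma\sqrt{2\alpha Ls/(1-x)}.$$
The factor $1/(1-x)$ is absent for informed pacing. Doob's inequality for the reverse martingale $\bar X_m$ gives
$$s\,\mathbb E\sup_{m\ge(z-s)/2}|\bar X_m|=O(\sqrt T).$$
Taking expectations in (13) completes (c). ∎

The lower bounds use exponential tilts of the cost law of $F$. When $\sigma>0$, a tilt that moves the mean by a small $\xi$ has divergence $(1+O(\xi))\xi^2/(2\sigma^2)$ per pull, in either direction. The variance of its log-likelihood ratio is $O(\xi^2)$.

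Suppose that, in the last $s$ rounds, the mean cost of $F$ is moved by $\xi\in(0,D)$ toward $c_S$. Every active pull then lowers $y$ by at least $\xi$ on average. So for every policy,
$$|b_0|+N_o\ge s\xi-y_s-W,\tag{14}$$
where $W$ has conditional mean zero and variance at most $s/4$.

**Lemma 4.** *Assume (H) and $e^{\sqrt L}\le s\le z$. Every policy with $Q\le L^2s^{1/2-\alpha}$ satisfies*
$$De_s^+\ge\sigma\sqrt{2\alpha s\log s}-C\sqrt s.$$

*Proof.* We may assume $\sigma>0$. Define $\xi$ by $s\xi=\sigma\sqrt{2\alpha s\log s}-M\sqrt s$, where $M$ is a constant. Condition on a history with $y_s\le s\xi-2\sqrt s$, and tilt the remaining costs of $F$ by $\xi$.

By (14) and Chebyshev's inequality, $|b_0|+N_o\ge\sqrt s$ with tilted probability at least $3/4$. Also with tilted probability at least $3/4$, the log-likelihood ratio is at most $s\xi^2/(2\sigma^2)+C_0\sqrt{\log s}$, where $C_0$ does not depend on $M$. For $M$ large, this is at most $\alpha\log s-\sqrt{\log s}$.

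Changing the measure back gives
$$Q\ge\tfrac12s^{1/2-\alpha}e^{\sqrt{\log s}}\,P(y_s\le s\xi-2\sqrt s).$$
The probability on the right is therefore at most $2L^2e^{-L^{1/4}}\le1/L$. By (6),
$$\mathbb Ey_s\ge(1-1/L)(s\xi-2\sqrt s)-Q.$$
Since $Q=o(\sqrt s)$, the claim follows. ∎

**Theorem 2.** *BD-PACE satisfies the following bounds.*

*(a) In the budget-limited and deadline-limited cases, with arbitrary delay laws, and in the mixed case under (H) with $\alpha>1/2$,*
$$\mathrm{Regret}\le(C_1+o(1))\log B.$$
*In the mixed case under (L), the same holds with an additional term $O(H)$.*

*(b) Under (H) with $\alpha=1/2$, $\mathrm{Regret}=O(\log B)$.*

*(c) Under (H) with $\alpha<1/2$ and $\sigma>0$,*
$$\mathrm{Regret}\le(C_2+o(1))\,T^{1/2-\alpha}\sqrt{\log T}.$$

*Proof.* The total reward is at most $wB$, so a failure of Stage 1 costs $o(1)$.

*Deadline-limited case.* Arm $*$ has the largest worth in all but the last $O(1)$ rounds. After a correct identification, the budget lasts except with exponentially small probability. Each inactive pull loses $g_i+o(1)$, and Lemma 1 gives (a).

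*Budget-limited case.* Let $v(t)$ be the worth of arm $*$ in round $t$, with $v(t)=0$ for $t>T$. It is nonincreasing. For a small fixed $\varepsilon$, it equals $v_*-o(1)$ uniformly over $t\le(1+\varepsilon)B/c_*$.

Give all policies the same sequence of costs for arm $*$, and let $N^0$ be the number of these costs that $B$ can pay. Except with exponentially small probability, $N^0\le(1+\varepsilon/2)B/c_*$. Any policy makes $N_*\le N^0$ paid pulls of $*$, and Wald's identity gives
$$c_*\mathbb E(N^0-N_*)\ge\sum_{i\ne*}c_i\mathbb EN_i-O(1).$$
Its $k$th pull of $*$ is worth at most $v(k)$. It therefore trails the policy that always pulls $*$ by at least $\sum_{i\ne*}(g_i-o(1))\mathbb EN_i-O(1)$. So always pulling $*$ is optimal up to $O(1)$.

BD-PACE exhausts the budget with probability $1-o(1/B)$, so for it the last display is an equality up to $O(1)$. Its $k$th pull of $*$ occurs by round $k+N_o$. By telescoping, this postponement loses $o(1)\cdot N_o$. Lemma 1 again gives (a).

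*Mixed case.* Here $\mathrm{Regret}=\mathrm{Loss}(\text{BD-PACE})-\mathrm{Loss}(\pi^*)$. By Lemma 1, the gap term in (8) is at most $(C_1+o(1))L$. By (7), $\mathrm{Loss}(\pi^*)\ge-C$, up to $O(H)$ under (L). Lemma 2 then settles (L).

Under (H), Lemmas 2 and 3(a) bound $\sum\delta(s)e_s+C\,\mathbb E|b_0|$, for both pacing policies, by
$$O(\sqrt L)\ \ (\alpha>\tfrac12),\qquad O(L^{3/2})\ \ (\alpha=\tfrac12),\qquad O(T^{1/2-\alpha}\sqrt L)\ \ (\alpha<\tfrac12).\tag{15}$$
This completes (a).

The policy $\pi^*$ is no worse than informed pacing. So (15) also bounds $\mathrm{Loss}(\pi^*)$ and, through (7), its value of $Q$. Lemma 4 thus applies to $\pi^*$ for all $s\in[e^{\sqrt L},z]$ if $\alpha=1/2$. If $\alpha<1/2$, it applies for $s/z\to x\in(0,1)$.

For (b), subtract (7) for $\pi^*$ from (8) for BD-PACE, term by term. On $e^{\sqrt L}\le s\le T/L^3$, Lemmas 3(b) and 4 leave $\sum O(s^{-3/2}\sqrt s)=O(L)$. By Lemma 3(a), smaller $s$ contribute $O(L)$ and larger $s$ contribute $O(\sqrt L\log L)$.

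For (c), put
$$\Gamma=\frac{a\sigma\sqrt{2\alpha}}Dz^{1/2-\alpha}\sqrt L,\qquad I_0=\int_0^1x^{-1/2-\alpha}dx,\qquad I_1=\int_0^1\frac{x^{-1/2-\alpha}}{\sqrt{1-x}}dx.$$
With $x=s/z$, Lemma 3(a) dominates the normalized summands by the integrable function $Cx^{-1/2-\alpha}|1-x|^{-1/2}$. The terms in $\mathbb E|b_0|$ are $o(\Gamma)$ by Lemma 2.

By Lemma 3(c), the loss is then at most $(I_1+o(1))\Gamma$ for BD-PACE and at most $(I_0+o(1))\Gamma$ for informed pacing. Conversely, (7), Lemma 4 and Fatou's lemma give $\mathrm{Loss}(\pi^*)\ge(I_0-o(1))\Gamma$. Hence
$$\mathrm{Loss}(\pi^*)=(I_0+o(1))\Gamma.\tag{16}$$
The regret is at most $(I_1-I_0+o(1))\Gamma$, which is (c). ∎

**Corollary 1.** *Under (H), if the cost of $F$ is deterministic, then $\mathrm{Regret}\le(C_1+o(1))\log B$ for every $\alpha\in(0,1)$.*

*Proof.* On $\mathcal G$ we have $R=0$. Stage 3 pulls $S$ until $y\le0$, and then pulls $F$ with $y$ constant. So $|b_0|\le1$.

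By (5) and (11), $e_s\le o(1)$ for $s<z-C\sqrt{TL}$, and $e_s\le T^{o(1)}$ for $s>z+C\sqrt{TL}$. In between, $e_s\le C\sqrt{TL}$. The $\delta$-sum in (8) is therefore at most $o(1)$, while $\mathrm{Loss}(\pi^*)\ge-C$. ∎

We now show that Theorem 2(c) is exact. Take a mixed instance satisfying (H) with $\alpha<1/2$ and $\sigma>0$, and fix budgets $B(T)$ with $B/T\to\rho$. Replace the cost law of $F$ by its exponential tilt with mean $\vartheta$. Let $\vartheta$ range over an open interval around $c_F$ on which the case and the active arms are unchanged.

**Theorem 3.** *For every algorithm, even one that is told everything except $\vartheta$, and for Lebesgue-almost every $\vartheta$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}_\vartheta}{T^{1/2-\alpha}\sqrt{\log T}}\ge C_2(\vartheta)>0.$$

The exceptional set is unavoidable, since an algorithm can be built to be optimal for one prescribed $\vartheta$.

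*Proof.* For each $T$, the regret is continuous in $\vartheta$. Suppose the claim fails. Then there are $\varepsilon_0>0$, $T_0$, and a set $E$ of positive measure on which the displayed ratio is at most $C_2(\vartheta)-\varepsilon_0$ for all $T\ge T_0$. Let $\vartheta\in E$ be a Lebesgue density point of $E$.

Continue the algorithm by $F$ after depletion. The constants in (7), and in (15) for informed pacing, are locally uniform in $\vartheta$. So, uniformly over points of $E$ near $\vartheta$,
$$Q=O(T^{1/2-\alpha}\sqrt L).\tag{17}$$

Compute $y$, $z$, $D$ and $\sigma$ at $\vartheta$. Fix $x\in(0,1)$ and a small $\varepsilon>0$. Put
$$s=\lceil xz\rceil,\qquad m=z-s,\qquad V=s+s^2/m,\qquad\bar y=\sigma\sqrt{2\alpha LV}.$$
We claim that $P_\vartheta(y_s\le(1-3\varepsilon)\bar y)\to0$.

Suppose instead that this probability is at least $p>0$ along a subsequence. By (5) and (17), the event implies $m_s\le m+o(T)$, outside a set of probability $o(1)$.

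Because $\vartheta$ is a density point, we can choose $\vartheta'=\vartheta+\omega\xi\in E$ with
$$\xi=(1-2\varepsilon+o(1))\frac{\bar ys}{mV}.$$
Put $\xi'=(1-2\varepsilon)\bar y/V$. Then
$$s(\xi+\xi')=(1-2\varepsilon+o(1))\bar y,\qquad\frac{m\xi^2+s\xi'^2}{2\sigma^2}=\big((1-2\varepsilon)^2+o(1)\big)\alpha L.\tag{18}$$

Let $\tilde P$ give $F$ mean cost $\vartheta$ before the last $s$ rounds, and mean cost $\vartheta'+\omega\xi'$ during them. By (14) and (18), the event
$$J=\{|b_0|+N_o\ge\sqrt T,\ \ m_s\le m+o(T)\}$$
has $\tilde P(J)\ge p-o(1)$.

Under $\tilde P$, split $\log(d\tilde P/dP_{\vartheta'})$ into its compensator and a martingale. On $J$, the compensator is at most $((1-2\varepsilon)^2+o(1))\alpha L$ by (18). The martingale has variance $O(L)$. It follows that
$$P_{\vartheta'}(J)\ge(p/2)\,e^{-(1-\varepsilon)\alpha L}.$$
At $\vartheta'$ this gives $Q\ge T^{1/2-\alpha+\varepsilon\alpha}/C$, contradicting (17). The claim is proved.

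The claim, (6) and (17) give $\liminf De_s/\bar y\ge1$. Since $V\sim s/(1-x)$, inequality (7) and Fatou's lemma give $\mathrm{Loss}\ge(I_1-o(1))\Gamma$ at $\vartheta$. Subtracting (16) contradicts $\vartheta\in E$. ∎

Finally, the local regularity in (H) cannot be weakened to a tail bound such as the one used in [10].

**Proposition 1.** *For every $\alpha\in(0,1)$ and every algorithm, there is a fixed mixed instance with $P(s\le d_i<\infty)\le s^{-\alpha}$ on which $\mathrm{Regret}\ge T^{1-\alpha}/C$ for infinitely many $T$.*

*Proof.* Take two arms with deterministic costs $1/2$ and $1$ and deterministic rewards $3/4$ and $1$. Let $B=3T/4$. Each arm has delay zero with probability $1/2$.

Choose multiples of four $T_k$ with $T_{k-1}=o(T_k^{1-\alpha})$, growing fast enough that $\varepsilon_k=T_k^{-\alpha}/100$ at least halves at each step. For each $k$, one arm receives mass $\varepsilon_k$ at delay $3T_k/4$. All remaining mass is at infinity.

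At deadline $T_k$, the first $T_k/4$ decisions depend only on the masses assigned earlier. Give mass $k$ to an arm pulled at most $T_k/8$ times in expectation in those rounds, and call its reward $r$. Mass $k$ pays only for pulls in those rounds, and later masses never pay.

Let $\eta+\lambda c$ be the line through the two arms, with values computed from delays below $3T_k/4$. Both coefficients are positive. The algorithm earns at most
$$\eta T_k+\lambda B+r\varepsilon_kT_k/8.$$
Playing the chosen arm for the first half and the other arm for the second half earns at least
$$\eta T_k+\lambda B+r\varepsilon_kT_k/4-T_{k-1}.$$
The difference is of order $T_k^{1-\alpha}$. ∎

## VI. Comparison and Example

The comparisons in this section are analytical; no simulations were run.

### A. Algorithm Comparison

*1) BD-UCB [1].* The analysis in [1] allows a suboptimal arm about $\zeta_i\log B$ pulls, where
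$$\zeta_i=\Big(\frac{2+2/c_{\min}+\Delta_i}{\Delta_ic_{\min}}\Big)^2,$$
$\Delta_i=g_i/c_i$, and $c_{\min}$ is a known lower bound on the mean costs. Since $\lambda\le1/c_{\min}$, the coefficient in Lemma 1 is at most $\zeta_i/8$. We do not claim that $C_1$ is optimal; without delays, sharper coefficients are known [4].

The bound stated in [1] does not depend on how long the finite delays are, and it cannot hold uniformly in that form. Take two otherwise identical arms that each return half of their rewards instantly. Let the other half arrive after $\lceil wB\rceil+1$ rounds for one arm and never for the other. The arms are indistinguishable until depletion, so with a distant deadline one of the two labelings forces linear regret. This is why we fix the instance and let lower-order terms depend on it.

*2) Constant-rate mixing.* Suppose that a policy makes, in expectation, at least $\varepsilon T$ slow pulls in the last $z/2$ rounds. This happens when it samples from the linear-programming solution throughout. Then $e_s\ge\varepsilon T-CQ$ on $[z/2,z]$. Under (H), (7) and (15) give regret $\Omega(T^{1-\alpha})$.

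### B. Worked Example

Let $S$ have cost $1$, reward $1$, and $P(d_S\ge s)=s^{-\alpha}/2$ for $s\ge1$. Let $F$ have cost uniform on $\{1/4,3/4\}$, reward $3/4$, and no delay. Take $B=3T/4$, so that $a=\alpha/2$, $\sigma=1/4$, and $D=\theta=1/2$.

| $\alpha$ | Constant-rate mixing | BD-PACE upper bound |
|---|---|---|
| $3/4$ | $\Omega(T^{1/4})$ | $o(\log T)$ |
| $1/2$ | $\Omega(T^{1/2})$ | $O(\log T)$ |
| $1/4$ | $\Omega(T^{3/4})$ | $(C_2+o(1))\,T^{1/4}\sqrt{\log T}$, with $C_2\approx0.046$ |

## VII. Conclusion

Logarithmic regret in the BD-MAB does not require a distant deadline. When both constraints bind and the fast arm has a random cost, it survives power-law delays exactly down to index $1/2$. Below that index, the optimal regret is $C_2T^{1/2-\alpha}\sqrt{\log T}$ in the sense of Theorems 2 and 3. Our bounds are asymptotic. They do not cover degenerate instances, or two active arms whose heavy tails agree to first order.

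## References

[1] A. Sawwan and J. Wu, "Budget-constrained and deadline-driven multi-armed bandits with delays."

[2] W. Ding, T. Qin, X.-D. Zhang, and T.-Y. Liu, "Multi-armed bandit with budget constraint and variable costs," AAAI, 2013.

[3] S. Cayci, A. Eryilmaz, and R. Srikant, "Budget-constrained bandits over general cost and reward distributions," AISTATS, 2020.

[4] R. Watanabe, J. Komiyama, A. Nakamura, and M. Kudo, "KL-UCB-based policy for budgeted multi-armed bandits with stochastic action costs," IEICE Trans. Fundamentals, E100-A(11), 2017.

[5] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," J. ACM, 65(3), 2018.

[6] A. Flajolet and P. Jaillet, "Logarithmic regret bounds for bandits with knapsacks," arXiv:1510.01800.

[7] X. Li, C. Sun, and Y. Ye, "The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks," ICML, 2021.

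[8] K. A. Sankararaman and A. Slivkins, "Bandits with knapsacks beyond the worst case," NeurIPS, 2021.

[9] C. Vernade, O. Cappé, and V. Perchet, "Stochastic bandit models for delayed conversions," UAI, 2017.

[10] A. G. Manegueu, C. Vernade, A. Carpentier, and M. Valko, "Stochastic bandits with arm-dependent delays," ICML, 2020.

[11] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour, "Stochastic multi-armed bandits with unrestricted delay distributions," ICML, 2021.

[12] "Budgeted recommendation with delayed feedback," arXiv:2405.11417.

[13] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," AISTATS, 2017.

[14] D. Prak, R. Teunter, and A. Syntetos, "On the calculation of safety stocks when demand is forecasted," European J. Operational Research, 256(2), 2017.

[15] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," Advances in Applied Mathematics, 6(1), 1985.

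[16] R. R. Bahadur, "On Fisher's bound for asymptotic variances," Annals of Mathematical Statistics, 35(4), 1964.
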